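# THE NEWTON AND TRAUB METHODS ATTAIN EVERY PAIR OF INTEGER ORDERS p ≥ 2, q ≥ 3 ON POLYNOMIAL SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a simple zero of a real analytic system, the two-step Newton method has R-order at least four and Traub's method has R-order at least three. We ask how the orders attained on the same system are related. For all integers $p\ge2$ and $q\ge3$ we construct a polynomial system in eight unknowns on which the Newton, two-step Newton and Traub methods have R-orders exactly $p$, $p^2$ and $q$, from almost every starting point near the zero. Thus Traub's method can be arbitrarily faster than two Newton steps, or arbitrarily slower than one. With at most three unknowns, the two-step Newton method has order four if and only if Traub's method has order three. With four unknowns both implications fail.

**MSC.** 65H10, 41A25, 32H50.

**Keywords.** Two-step Newton method, Traub method, exact R-order, superattracting fixed point.

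## 1. INTRODUCTION

Let $\Omega\subseteq\mathbb R^n$ be open and let $F:\Omega\to\mathbb R^n$ be real analytic. Throughout, $x_*$ is a solution of

$$F(x)=0\tag{1}$$

at which $F'(x_*)$ is invertible. We consider Newton's method

$$x_{k+1}=x_k-F'(x_k)^{-1}F(x_k),\tag{2}$$

the two-step Newton method

$$y_k=x_k-F'(x_k)^{-1}F(x_k),\qquad x_{k+1}=y_k-F'(y_k)^{-1}F(y_k),\tag{3}$$

and Traub's method [10, 12]

$$y_k=x_k-F'(x_k)^{-1}F(x_k),\qquad x_{k+1}=y_k-F'(x_k)^{-1}F(y_k).\tag{4}$$

Argyros and George [1] analyse (3) and (4) under common hypotheses, as methods of orders four and three. These numbers are lower bounds. On the last example of [1], for instance, the orders are nine and five (see Example 11). This raises a question: *on a given equation, what does the order of one of these methods say about the order of the other?*

The R-order of a sequence $x_k\to x_*$ is $\liminf_k\big(\log(1/\|x_k-x_*\|)\big)^{1/k}$, and it is $\infty$ if the sequence reaches $x_*$. The *order* of a method is the infimum of the R-orders of its sequences that converge to $x_*$ [4, 8]. We say that the order $m$ is *exact* if, in addition, for Lebesgue almost every $x_0$ near $x_*$ there are $c_1,c_2>0$ with

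$$c_1m^k\le\log\frac1{\|x_k-x_*\|}\le c_2m^k,\qquad k=0,1,2,\dots\tag{5}$$

Let $p(F)\ge2$ and $q(F)\ge3$ be the orders of (2) and (4). Method (3) consists of every second Newton iterate, so its order is $p(F)^2$.

One would expect

$$p(F)\le q(F)\le p(F)^2.\tag{6}$$

Indeed, near $x_*$ the second substep of (4) always reduces a nonzero error of $y_k$, and that substep is a cheap approximation of the one in (3). Moreover, (6) holds for scalar equations and for nondegenerate minimization problems (Theorem 3). We prove the following.

- Each inequality in (6) fails, by an arbitrarily large factor, for polynomial systems in two unknowns. For analytic systems in two unknowns, either of (2) and (4) can reach $x_*$ in two iterations while the other has finite exact order (Theorems 6 and 8).
- Every pair of integers $p\ge2$, $q\ge3$ is the pair of exact orders of a polynomial system in eight unknowns (Theorem 9).
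- For $n\le3$, $p(F)=2$ if and only if $q(F)=3$ (Theorem 5). For $n=4$, either equality is compatible with an arbitrarily large value of the other order.

The lower bounds on the orders are classical, as is the fact that $p(F)=2$ when $F''(x_*)(v,v)\neq0$ for all $v\ne0$ [8, Section 10.2]. The leading error term of (4) for systems is given in [6]. The order along trajectories can exceed the order of a single step; see [3, Section 11] for a recent example. In complex dynamics this is studied through attraction rates and Green functions [5, 7, 11]. In particular, Favre and Jonsson [5] prove that a dominant superattracting germ of $\mathbb C^2$ satisfies (5) outside a pluripolar set, with $m$ a quadratic integer. These results concern one iteration at a time. We know of no earlier study of the pair $(p(F),q(F))$, where the difficulty is that both iterations are determined by the same $F$.

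Section 2 gives a criterion for exact order and treats the cases in which the orders are related. Section 3 contains the constructions, and Section 4 gives explicit examples.

## 2. LOCAL CONVERGENCE ANALYSIS

We begin with an auxiliary result on a general iteration $x_{k+1}=\Phi(x_k)$ with fixed point $0$. Points are written $u=(u_1,\dots,u_n)$, the norm is the maximum norm, and $\Phi^k$ is the $k$th iterate. A map is *nilpotent* if one of its iterates vanishes identically.

Given real weights $\omega_1,\dots,\omega_n>0$, the monomial $u^\alpha$ has weight $\sum_i\alpha_i\omega_i$. For a power series $f$, let $\operatorname{wt}f$ be the least weight of a monomial in $f$. We use the following conditions.

**(a1)** $\Phi$ is real analytic near $0$, and for some real $m>1$ we have $\operatorname{wt}\Phi_i\ge m\omega_i$ for all $i$.

Let $P_i$ be the sum of the terms of weight $m\omega_i$ in $\Phi_i$. We call the polynomial map $P$ the *leading part* of $\Phi$.

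**(a2)** $P$ is not nilpotent.

The proof of the next lemma follows the Green function method of [5, 7, 11]. We give the details because our maps need not be dominant.

**Lemma 1.** *Under* (a1) *the iteration has order at least $m$. Under* (a1) *and* (a2) *it has exact order $m$.*

*Proof.* For $u\in\mathbb C^n$ put $|u|_\omega=\max_i|u_i|^{1/\omega_i}$. Near $0$, the ratio of $\log|u|_\omega$ to $\log\|u\|$ lies between two positive constants. By (a1) there are $K\ge1$ and $r_0<1/K$ such that $\Phi$ is holomorphic on the polydisc $\Delta=\{|u|_\omega<r_0\}$ and satisfies $K|\Phi(u)|_\omega\le(K|u|_\omega)^m$ there. Hence $\Phi(\Delta)\subseteq\Delta$, and the functions

$$g_k(u)=m^{-k}\log\big(K|\Phi^k(u)|_\omega\big)$$

are negative and nonincreasing in $k$. This gives the first assertion and the left inequality in (5). It remains to show, under (a2), that $g=\lim g_k$ is finite at almost every real point of $\Delta$.

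Fix $r<r_0$, and put $\Delta_1=\{|u|_\omega\le r\}$ and $a_k=\max_{\Delta_1}\|P^k\|>0$. By induction, $(\Phi^k)_i$ has weight at least $m^k\omega_i$, and its part of that weight is $(P^k)_i$. Thus $\deg P^k=O(m^k)$. For $u\in\Delta_1$, termwise integration gives

$$(P^k)_i(u)=\lim_{S\to\infty}\frac1S\int_0^Se^{-\mathrm im^k\omega_it}\,(\Phi^k)_i\big(e^{\mathrm i\omega_1t}u_1,\dots,e^{\mathrm i\omega_nt}u_n\big)\,dt.$$

Therefore

$$\max_{\Delta_1}\|\Phi^k\|\ge a_k.\tag{7}$$

Next we bound $a_k$ from below. The Zariski closures $V_k$ of $P^k(\mathbb C^n)$ are irreducible and decreasing, so $V_l=V_{l+1}$ for some $l$. By Chevalley's theorem, $P^{l+1}(\mathbb C^n)$ contains a nonempty Zariski open subset of $V_l$. Let $B_R$ be the closed ball of radius $R$ about $0$ in $\mathbb C^n$. Then the closed sets

$$\{u:P^l(u)\in P^{l+1}(B_R)\},\qquad R=1,2,\dots,$$

cover a nonempty open set. By Baire's theorem one of them contains a closed ball $U$ of positive radius. For that $R$ we have $P^k(U)\subseteq P^{k+1}(B_R)$ for all $k\ge l$.

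The maxima of the modulus of a polynomial $f$ on two fixed compact sets with nonempty interior in $\mathbb C^n$ differ by a factor at most $C_0^{\deg f}$, where $C_0$ depends only on the sets. Hence, for a constant $C_1\ge1$ and all $k\ge l$,

$$a_k\le C_1^{m^k}\max_U\|P^k\|\le C_1^{m^k}\max_{B_R}\|P^{k+1}\|\le C_1^{m^k+m^{k+1}}a_{k+1}.$$

Summing logarithms gives $\log a_k\ge-C_2m^k$. By (7), there is $C_3$ such that the nested compact sets $\{u\in\Delta_1:g_k(u)\ge-C_3\}$ are nonempty. So $g$ is finite at some point of $\Delta$.

As a decreasing limit of plurisubharmonic functions, $g$ is plurisubharmonic. A subharmonic function on a disc that is not identically $-\infty$ is finite almost everywhere on the real diameter, since polar sets have zero length [9]. Starting from a point where $g$ is finite, apply this fact to one coordinate after another. By Fubini's theorem, $g$ is finite almost everywhere on $\Delta\cap\mathbb R^n$. □

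**Remark 2.** Suppose that $\Phi=O(\|u\|^2)$ and $\Phi^l=O(\|u\|^L)$. The errors decrease near $0$, so Lemma 1 applied to $\Phi^l$ shows that $\Phi$ has order at least $L^{1/l}$. In particular, suppose that (a1) holds with unit weights and an integer $m\ge2$, and that $P^l=0$. Then $\Phi^l=O(\|u\|^{m^l+1})$, so the order is strictly greater than $m$.

Methods (2)–(4) are invariant under affine changes of the unknown and under multiplication of $F$ by an invertible matrix. We may therefore assume that $x_*=0$ and

$$F(u)=u+G(u),\qquad G(u)=O(\|u\|^2).$$

The iteration maps $N$ of (2) and $T$ of (4) are then determined by

$$N=G'(u)(u-N)-G(u),\qquad T=G'(u)(N-T)-G(N).\tag{8}$$

These identities also define $N$ and $T$ when $G$ is a formal power series. The terms of $N$ and $T$ up to any given degree depend only on the terms of $G$ up to that degree. If $G=H+O(\|u\|^{d+1})$ with $H$ homogeneous of degree $d\ge2$, then

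$$N=(d-1)H+O(\|u\|^{d+1}),\qquad T=(d-1)H'H+O(\|u\|^{2d}),\tag{9}$$

where $H'H$ is the map $u\mapsto H'(u)H(u)$.

We first extend the classical scalar formula to minimization problems.

**Theorem 3.** *Suppose that $n=1$, or that $F=\nabla f$ with $F'(x_*)$ positive definite. Suppose that $F$ is not affine near $x_*$, and let $d\ge2$ be the least degree of a nonlinear term of its Taylor series. Then $p(F)=d$ and $q(F)=2d-1$, and both orders are exact.*

*Proof.* In the gradient case, substitute $x=x_*+F'(x_*)^{-1/2}u$ in $f$. In both cases we may then assume that $F(u)=u+H(u)+O(\|u\|^{d+1})$ with $H=\nabla h$, where $h\neq0$ is a form of degree $d+1$.

At a maximizer $v$ of $|h|$ on the Euclidean unit sphere we have $H(v)=\lambda v$ with $\lambda=(d+1)h(v)\ne0$. Euler's identity gives $H'(v)H(v)=d\lambda^2v$. So neither $H$ nor $H'H$ is nilpotent, and Lemma 1 applies to both maps in (9). □

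For general systems a weaker relation survives in low dimension. It rests on an algebraic lemma.

**Lemma 4.** *Let $H:\mathbb C^n\to\mathbb C^n$ be a homogeneous quadratic map with $n\le3$, and put $C=H'H$. Then $H$ is nilpotent if and only if $C$ is nilpotent.*

*Proof.* We first show that a nilpotent homogeneous map $P$ of degree two or three on $\mathbb C^n$, $n\le3$, has its image in a hyperplane. The Zariski closure of the image is an irreducible cone of dimension at most $n-1$. The only case to exclude is that $n=3$ and this is the cone over a plane curve $\Gamma$ of degree $e\ge2$.

By Lüroth's theorem such a curve is rational. Let $h:\mathbb P^1\to\Gamma$ be its normalization, given by three binary forms of degree $e$ without a common zero. The rational map from $\mathbb P^2$ to $\Gamma$ defined by $P$ lifts to $[\alpha:\beta]$, where $\alpha,\beta$ are coprime forms of the same positive degree. The components of $h(\alpha,\beta)$ have no common factor, so $P=\gamma\,h(\alpha,\beta)$ for some form $\gamma$.

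Since $\deg P\le3$, the forms $\alpha,\beta$ are linear and $\deg\gamma\le1$. As $\Gamma$ is not a line, $\gamma$ does not vanish identically on $\Gamma$, and $\alpha/\beta$ is not constant on $\Gamma$. Thus $P$ is nonzero over all but finitely many points of $\Gamma$ and induces a nonconstant rational self-map of $\Gamma$. This contradicts nilpotency.

We now argue by induction on $n$, the case $n=0$ being trivial. If the image of $H$ lies in a hyperplane, then so does the image of $C$, and we restrict both maps to that hyperplane.

Suppose instead that the components of $H$ are linearly independent. Then $H$ is not nilpotent. Assume, for a contradiction, that $C$ is nilpotent. Then

$$\text{there is no }v\ne0\text{ with }H(v)=\lambda v,\ \lambda\neq0,\tag{10}$$

since such a vector would satisfy $C(v)=2\lambda^2v$. Also $\ell\circ C=0$ for some linear form $\ell\ne0$. The quadratic form $Q=\ell\circ H$ is nonzero and satisfies $Q'H=0$. There are three cases.

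*$Q$ has rank one.* In suitable coordinates $Q=u_1^2$. Then $H_1=0$, contrary to linear independence.

*$Q$ has rank $n$.* Write $Q(u)=\langle u,u\rangle$ and $H(u)=B(u,u)$ with symmetric bilinear $\langle\cdot,\cdot\rangle$ and $B$, and write $\ell=\langle v,\cdot\rangle$ with $v\neq0$. Differentiating $\langle u,H(u)\rangle=0$ at $v$ gives

$$\langle w,H(v)\rangle+2\langle v,B(v,w)\rangle=0\quad\text{for all }w.$$

Polarizing $\ell\circ H=Q$ gives $\langle v,B(v,w)\rangle=\langle v,w\rangle$. Hence $H(v)=-2v$, contrary to (10).

*$Q$ has rank two and $n=3$.* In suitable coordinates $Q=u_1u_2$. Then $H_1=u_1\mu$ and $H_2=-u_2\mu$ for a linear form $\mu\ne0$.

If $\ell$ is a combination of $u_1$ and $u_2$, then $\mu$ divides $\ell\circ H=u_1u_2$. So $H_i=cu_i^2$ with $c\neq0$ for $i=1$ or $i=2$. Then $C_i=2c^2u_i^3$, and $C$ is not nilpotent.

Otherwise we may take $u_3=\ell$, so that $H=(u_1\mu,-u_2\mu,u_1u_2)$. Applying (10) to the first two coordinate vectors gives $\mu=cu_3$ with $c\ne0$. Then $C(u_1,u_2,0)=cu_1u_2\,(u_1,-u_2,0)$, and again $C$ is not nilpotent. □

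**Theorem 5.** *Let $n\le3$. Then either $p(F)=2$ and $q(F)=3$, both orders being exact, or $p(F)>2$ and $q(F)>3$.*

*Proof.* Let $H$ be the quadratic part of $G$, which may be zero. If $H$ is not nilpotent, use (9), Lemma 4 and Lemma 1. If $H$ is nilpotent, use (9), Lemma 4 and Remark 2. □

## 3. INDEPENDENCE OF THE ORDERS

We first construct systems that favour method (4). The idea is to make $T$ send all points, after a few iterations, into a subspace on which $F$ is linear, while the Newton iterates miss that subspace.

**Theorem 6.** *Let $p\ge2$ be an integer and let $M>0$. There is a polynomial system on which Newton's method has exact order $p$ and $q(F)>M$. It has two unknowns if $p\ge3$, and four unknowns if $p=2$.*

*For $p\ge3$ there is also an analytic system in two unknowns with exact Newton order $p$ and $T\circ T=0$ near the solution.*

*Proof.* It suffices to find a convergent or formal series $F=u+H+\cdots$ such that $H$ is homogeneous of degree $p$ and not nilpotent, and $T^l=0$ for some $l$. Indeed, truncate $F$ after degree $L\ge p$. By (9) and Lemma 1, Newton's method has exact order $p$ on the truncated system. The $l$th iterate of its Traub map is $O(\|u\|^{L+1})$. By Remark 2 its Traub order is at least $(L+1)^{1/l}$, which exceeds $M$ for large $L$.

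*The case $p\ge3$.* Put $b=p-2$ and $s=u_1u_2^b$. We seek $F$ in the form

$$F(u)=\big(u_1(1+s),\ u_2\psi(s)\big),\qquad\psi(0)=1.\tag{11}$$

Define

$$A=\frac s{1+s},\qquad B=\frac{s\psi'(s)}{\psi(s)},\qquad\sigma=\frac{1+b}{1+A+bB}.$$

For any $r_1,r_2$, the linear system $F'(u)(u_1\delta_1,u_2\delta_2)=(r_1F_1(u),r_2F_2(u))$ is solved by

$$\delta_1=r_1-A\Sigma,\qquad\delta_2=r_2-B\Sigma,\qquad\Sigma=\frac{r_1+br_2}{1+A+bB}.$$

Taking $r_1=r_2=1$ gives $N(u)=(u_1A\sigma,u_2B\sigma)$. The value of $s$ at this point is $\hat s=sAB^b\sigma^{b+1}$. The second substep of (4) corresponds to

$$r_1=A\sigma\,\frac{1+\hat s}{1+s},\qquad r_2=B\sigma\beta,\qquad\text{where }\beta=\frac{\psi(\hat s)}{\psi(s)}.$$

Substitution in $T_1=u_1(A\sigma-\delta_1)$ gives

$$T_1(u)=\frac{u_1A\sigma}{(1+s)(1+A+bB)}\Big[2s-\hat s+bB\big(s-\hat s+(1+s)\beta\big)\Big].\tag{12}$$

Write $\psi(s)=\exp\int_0^sh$, so that $B=sh$. The bracket in (12) vanishes identically if

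$$h=-\frac1b\cdot\frac{2-\hat s/s}{s-\hat s+(1+s)\beta}.\tag{13}$$

Consider the holomorphic functions $h$ on $|s|<\rho$ with real Taylor coefficients and $\sup|h|\le3$, with the supremum metric. For small $\rho$ we have, uniformly on this set,

$$\hat s/s=AB^b\sigma^{b+1}=O(\rho^2),\qquad\beta=\exp\int_s^{\hat s}h=1+O(\rho).$$

Both expressions are Lipschitz in $h$ with constant $O(\rho)$. Hence the right side of (13) equals $-2/b+O(\rho)$ and is a contraction of this set into itself. Its fixed point gives an analytic $F$ with $T_1=0$.

On the line $u_1=0$ we have $F(u)=u$, so $N=T=0$ there. Therefore $T\circ T=0$. Finally $h(0)=-2/b$, so $H=s\,(u_1,-2u_2/b)$. This map has degree $p$. It preserves the set where both coordinates are nonzero, so it is not nilpotent. This also proves the last assertion of the theorem.

*The case $p=2$.* Put $s=u_1u_2$ and

$$H=(u_1u_4,\ -u_2u_4,\ s,\ u_3^2).\tag{14}$$

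This map preserves the set where all coordinates are nonzero, so it is not nilpotent. We have

$$H'H=\big(u_1(u_4^2+u_3^2),\ u_2(u_4^2-u_3^2),\ 0,\ 2u_3s\big).\tag{15}$$

Consider formal maps with quadratic part $H$ of the form

$$G=(u_1\phi,\ u_2\psi,\ s,\ u_3\chi),\qquad\phi,\psi,\chi\in\mathcal R=\mathbb R[[s,u_3,u_4]],\tag{16}$$

where $\phi,\psi,\chi$ have no constant terms. Degrees are counted in $u$, so $s$ has degree two. Such a $G$ commutes with $u\mapsto(\lambda u_1,\lambda^{-1}u_2,u_3,u_4)$ for all $\lambda\neq0$, and so does $T$. Hence $T_1\in u_1\mathcal R$ and $T_3,T_4\in\mathcal R$.

Define the subspaces

$$U_1=\{u_1=0\},\quad U_2=\{u_1=u_3=0\},\quad U_3=\{u_1=u_3=u_4=0\},\quad U_4=\{0\}.$$

Then $G(U_i)\subseteq U_{i+1}\subseteq U_i$ for $i=1,2,3$. Solving (8) degree by degree on $U_i$ shows that $T(U_i)\subseteq U_{i+1}$. Since also $T=O(\|u\|^3)$, we can write

$$T_3=s\,\tau_1(s,u_3,u_4),\qquad T_4\big|_{u_3=0}=s\,\tau_2(s,u_4),\qquad T_1\big|_{u_3=u_4=0}=u_1s\,\tau_3(s).\tag{17}$$

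We choose $G$ so that the three series in (17) vanish. For $G=H$ they vanish through degree three, by (15). Suppose that they vanish through degree $e\ge3$. Write their parts of degree $e+1$ as $s\bar\tau_1$, $s\bar\tau_2$ and $u_1s\bar\tau_3$. Add to $G$ a homogeneous map of degree $e$,

$$K=\big(u_1u_3k_3(s),\ u_2k_1(s,u_3,u_4),\ 0,\ u_3k_2(s,u_4)\big).$$

This preserves the form (16). By (8), $N$ changes by $(e-1)K+O(\|u\|^{e+1})$, and $T$ changes by

$$K'H+(e-1)H'K+O(\|u\|^{e+2}).$$

So the three series are unchanged through degree $e$. In degree $e+1$ they change, respectively, by

$$(e-1)s(k_1+u_3k_3),\qquad sk_2,\qquad u_1sk_3.$$

The choice

$$k_3=-\bar\tau_3,\qquad k_2=-\bar\tau_2,\qquad k_1=u_3\bar\tau_3-\frac{\bar\tau_1}{e-1}$$

has the required degrees and makes all three series vanish through degree $e+1$.

By induction we obtain a formal $G$ for which they vanish identically. Then $T$ takes values in $\{u_3=0\}$, $T^2$ takes values in $\{u_3=u_4=0\}$, and $T^3$ takes values in $U_3$. Hence $T^4=0$. □

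For the opposite phenomenon we prescribe the Newton map and read off the leading part of the Traub map. Let $J$ be the linear operator that divides each monomial of degree $e\ge2$ by $e-1$.

**Lemma 7.** *Let $N=O(\|u\|^2)$ be a real polynomial self-map of $\mathbb R^n$, and put $Df=f'N$. Then $N$ is the Newton map of a real analytic $F=u+G$ near $0$.*

*Suppose also that, for some weights $\omega_i$ and some $\kappa>0$,*

$$\nu_i:=\operatorname{wt}N_i\ge\omega_i+\kappa\quad\text{for all }i.\tag{18}$$

*Then the Traub map of $F$ satisfies*

$$\operatorname{wt}T_i\ge\nu_i+\kappa,\qquad\operatorname{wt}(T_i-DJN_i)\ge\nu_i+2\kappa.\tag{19}$$

*Proof.* We need $F'(u)(u-N(u))=F(u)$, that is, $F$ must linearize the vector field $u-N(u)$. By Poincaré's theorem [2, Chapter 5], an analytic vector field is analytically linearizable at a zero if its eigenvalues are nonresonant and their convex hull omits $0$. Here all eigenvalues equal one, so the theorem applies.

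The first identity in (8) reads $G=J(N+DG)$. Its unique solution is the real series

$$G=\sum_{l\ge0}(JD)^lJN.$$

The operator $J$ preserves weights, and by (18) $D$ raises them by at least $\kappa$. Thus $\operatorname{wt}G_i\ge\nu_i$ and $\operatorname{wt}(G_i-JN_i)\ge\nu_i+\kappa$. Every monomial of $G_i$ has degree at least two, so $\operatorname{wt}G_i(N)\ge\nu_i+2\kappa$. Hence $S=DG-G(N)$ satisfies both estimates in (19).

The second identity in (8) gives $T=\sum_{l\ge0}(-G')^lS$. If $\operatorname{wt}V_j\ge\omega_j+2\kappa$ for all $j$, then

$$\operatorname{wt}(G'V)_i\ge\nu_i+2\kappa\ge\omega_i+2\kappa.$$

Applying this repeatedly, starting from $V=S$, gives $\operatorname{wt}(T_i-S_i)\ge\nu_i+2\kappa$. □

**Theorem 8.**

(i) *For every integer $q\ge3$ there is an analytic system in four unknowns with $N^4=0$ near the solution and exact Traub order $q$.*

(ii) *There is an analytic system in two unknowns with $N^2=0$ near the solution and exact Traub order $2+\sqrt5$.*

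*In both cases, given $M>0$, every Taylor polynomial of the system of sufficiently high degree has the same exact Traub order and has Newton order greater than $M$.*

*Proof.* (i) Write $q=d+j$ with $d\ge2$ and $j\in\{d-1,d\}$. Apply Lemma 7 to

$$N(u)=\big(u_4^d,\ u_2^ju_4,\ u_2^d,\ u_1u_3^j-u_2^d\big).\tag{20}$$

Since $N_1N_3^j=N_2^d$, the fourth component of $N\circ N$ vanishes. So the third iterate takes values in the $u_3$-axis. As $N$ vanishes on that axis, $N^4=0$.

If $j=d-1$, take unit weights and $\kappa=d-1$. Then $\nu_i=d$ for all $i$. If $j=d$, take

$$\omega=(d,\ 2d+1,\ 2d,\ 2d),\qquad\kappa=2d^2-d.$$

Then

$$\nu=(2d^2,\ 2d^2+3d,\ 2d^2+d,\ 2d^2+d).$$

In both cases (18) holds and $\nu_i+\kappa\ge q\omega_i$ for all $i$. By (19), $T$ satisfies (a1) with $m=q$, and $P_i$ consists of the terms of weight $q\omega_i$ in $DJN_i$.

On the $u_2$-axis we have $N=(0,0,u_2^d,-u_2^d)$, so $D=u_2^d(\partial_3-\partial_4)$ there. The only monomial in (20) that contributes on this axis is $u_2^ju_4$. Hence

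$$(DJN)(0,u_2,0,0)=(0,\,-u_2^q/j,\,0,\,0).$$

The monomial $u_2^q$ has weight $q\omega_2$, so $P$ has the same restriction to the axis. Thus (a2) holds, and Lemma 1 gives exact order $q$.

(ii) Apply Lemma 7 to $N=(\pi,\pi^2)$, where $\pi=u_1(u_2-u_1^2)$. The image of $N$ lies on the parabola $u_2=u_1^2$, where $\pi$ vanishes. So $N^2=0$.

Let $\theta=(1+\sqrt5)/2$, and take $\omega=(1,\theta)$ and $\kappa=\theta$. Then $\nu=(1+\theta,2+2\theta)$, condition (18) holds, and $\nu_i+\kappa=\theta^3\omega_i$ for $i=1,2$. The lowest-weight terms of $JN$ are $u_1u_2$ and $u_1^2u_2^2/3$. The part of $D$ that raises weights by exactly $\kappa$ is $u_1u_2\partial_1$. By (19), $T$ satisfies (a1) with $m=\theta^3=2+\sqrt5$ and

$$P=\big(u_1u_2^2,\ \tfrac23u_1^2u_2^3\big).$$

This map is not nilpotent, so Lemma 1 applies.

Finally, (a1) and (a2) involve only finitely many Taylor coefficients of $T$. They therefore persist when $F$ is truncated after a large degree $L$. The fourth iterate of the new Newton map is $O(\|u\|^{L+1})$, so Remark 2 gives the last assertion. □

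We can now combine the two constructions.

**Theorem 9.** *For all integers $p\ge2$ and $q\ge3$ there is a polynomial map $F:\mathbb R^8\to\mathbb R^8$, with $F(0)=0$ and $F'(0)=I$, on which methods* (2), (3) *and* (4) *have exact orders $p$, $p^2$ and $q$ at $0$.*

*Proof.* By Theorem 6, choose a polynomial system $F_1$ with exact Newton order $p$ and $q(F_1)>q$. If it has two unknowns, append the equations $u_3=u_4=0$. By Theorem 8, choose a polynomial system $F_2$ in four unknowns with exact Traub order $q$ and $p(F_2)>p$.

Put $F(u,v)=(F_1(u),F_2(v))$. Each method acts on the two blocks separately, and the error is the larger of the two block errors. So the order is the smaller of the two block orders, and (5) is inherited from the slower block. Passing to every second Newton iterate gives the assertion for (3). □

**Remark 10.** By Theorem 3, two is the least dimension in which either inequality in (6) fails. By Theorem 5, four is the least dimension in which $p(F)=2$ with $q(F)>3$, and also the least in which $q(F)=3$ with $p(F)>2$. We do not claim that the dimension eight in Theorem 9 is minimal, and we have not classified the noninteger pairs.

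Systems with $(p,q)\neq(2,3)$ are nongeneric. A generic quadratic part $H$ has no nonzero complex zero. It then defines a holomorphic self-map of $\mathbb P^{n-1}$, which has a fixed point. This gives $H(v)=\lambda v$ with $v\neq0$ and $\lambda\ne0$, and hence $(p,q)=(2,3)$ as in the proof of Theorem 3.

## 4. NUMERICAL EXAMPLES

**Example 11.** Example 13 of [1] concerns the operator

$$F(\varphi)(t)=\varphi(t)-5t\int_0^1\tau\varphi(\tau)^3\,d\tau$$

on $C[0,1]$, at the solution $\varphi=0$. By (8), after one iteration of any of the three methods the iterates have the form $\varphi(t)=ct$. On this line the equation is $c-c^3=0$. Theorem 3 with $d=3$ gives the orders $3$, $9$ and $5$ for (2), (3) and (4).

**Example 12.** Let $s=u_1u_2$ and $F(u)=\big(u_1(1+s),\,u_2\psi(s)\big)$, where

$$\psi(s)=1-2s+6s^2-\tfrac{68}3s^3+\tfrac{311}3s^4-\tfrac{7316}{15}s^5.$$

This is (11) with $b=1$. In the notation used there,

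$$\begin{aligned}
B&=-2s+8s^2-40s^3+\tfrac{724}3s^4-\tfrac{3982}3s^5+O(s^6),\\
\hat s&=-8s^3+24s^4-32s^5+O(s^6),\\
s-\hat s+(1+s)\beta&=1+4s+\tfrac{86}3s^3-\tfrac{151}3s^4+O(s^5).
\end{aligned}$$

The bracket in (12) is therefore $O(s^6)$, so $T_1=u_1O(s^7)$. Also $T_2=u_2O(s^2)$, by (9). One Traub iteration thus replaces $s$ by $O(s^{10})$, and the new error is $O(s^2)$. Hence method (4) has order at least $10$.

Newton's method has exact order $3$ on this system. So method (3), which evaluates twice as many Jacobians per iteration as (4), has exact order only $9$.

**Example 13.** Theorem 5 fails in four unknowns even for quadratic systems. For

$$F(u)=(u_1+u_1u_4,\ \ u_2-u_2u_4,\ \ u_3+u_1u_2,\ \ u_4+u_3^2),$$

the quadratic part (14) is not nilpotent, while the third iterate of (15) vanishes. So method (3) has exact order four, and method (4) has order greater than three.

For

$$F(u)=(u_1+u_4^2,\ \ u_2+u_2u_4,\ \ u_3+u_2^2,\ \ u_4+u_1u_3-u_2^2),$$

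the quadratic part $H$ is the nilpotent map (20) with $d=2$ and $j=1$, while $(H'H)(0,t,0,0)=(0,-t^3,0,0)$. So method (4) has exact order three, and method (3) has order greater than four.
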